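# Limits of Semantic Compression with Structured Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Can's model of semantic compression, the meaning of a message is the sum of its word vectors, and a summary is a shorter message with a nearby sum. With independent Gaussian vectors, some meaning is always lost. We ask how much any other choice of vectors can help. We consider uniformly random messages of length $L\to\infty$, drawn from a much larger lexicon of $N$ unit vectors spread over $P$ effective dimensions. The best possible distortion is a staircase in $P$, with steps at $P_k=L(N/L)^{1/k}$. For each fixed $k$ and $P_{k+1}\ll P\ll P_k$, we give its exact limit as a variational problem over $k$-sparse vectors. The lower bound holds for every such lexicon, and it is attained by a lexicon of synonyms and rare phrase words.

In particular, no lexicon improves on deleting words when $P\gg\sqrt{LN}$, and none can shorten messages by a fixed fraction with vanishing distortion when $P\gg L^{2/3}N^{1/3}$. When $L\ll P\ll L^{2/3}N^{1/3}$, a suitable lexicon compresses almost every message with exactly zero distortion at any ratio above $2/3$. Independent Gaussian vectors do no better than deletion on any step of the staircase.

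## I. Introduction

A speaker with a large vocabulary can often replace several common words by one rare word. This is a form of the recoding that Miller called chunking [1]. It works because words are related: the meaning of the rare word is built from the meanings of the common ones. How much can such relations shorten a typical message?

Can [2] introduced a model in which this question is precise. Words are vectors, meanings add, and a summary is judged by its Euclidean distance from the message. For independent Gaussian vectors, he computed a replica symmetric phase diagram and derived an annealed bound showing that the minimal distortion is positive. At large embedding dimension, his summaries become extractive, meaning that they only delete words. He suggested that structured embeddings could preserve meaning even in that regime, and left the question open.

Related work treats either random or incoherent vectors. For Gaussian vectors, recovery of a sparse binary sum has a threshold at dimension of order $L\log(N/L)$ [3, 4]. For deterministic vectors, uncertainty principles exclude shorter representations when all pairwise inner products are small [5–7]. The closest result we know is due to Tropp [8, Proposition 2]. It concerns tight frames whose distinct vectors have inner products at most $c/\log N$ in magnitude. A generic linear combination of $L\le cP/\log N$ randomly chosen vectors then has, with high probability, no other equally sparse representation. This does not answer Can's question, because a lexicon may contain synonyms, the coefficients of a message are all equal, and a summary need only be approximate.

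In this paper, we optimize over all lexicons of a given effective dimension, with no assumption on individual inner products. We work with long random messages that use a vanishing fraction of the lexicon. There is an infinite sequence of phases, indexed by an integer $k$. In phase $k$, one summary word can stand in for at most $k$ message words. We prove a lower bound in each phase and construct a lexicon that matches it. The construction confirms Can's suggestion in this regime, and the lower bound shows how far it can be taken.

We borrow three ideas. The treatment of weak correlations adapts Rudelson and Vershynin's argument for the cut norm of a random submatrix [9]. The construction is a form of dictionary coding [10]. Its encoder builds a matching in random rounds, a simple instance of Rödl's method [11]. The main text states and interprets the results, and the appendices contain the longer proofs.

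## II. Mathematical Model of a Structured Lexicon

**Assumption 1:** A *lexicon* is a matrix $E$ whose columns $E_1,\dots,E_N$ are unit vectors. The meaning of a set of words $S$ is $E\mathbf 1_S=\sum_{j\in S}E_j$.

Different words may have the same vector. We write $J=E^{\mathsf T}E$ for the Gram matrix.

**Assumption 2:** The message $S$ is a uniformly random set of $L$ words. A *summary* at compression ratio $C\in(0,1)$ is any set $T$ of at most $CL$ words.

The minimal distortion per message word, and its average, are

$$
d(E,S)=\frac1L\min_{|T|\le CL}\|E(\mathbf 1_S-\mathbf 1_T)\|^2,\qquad d(E)=\mathbb E_S\,d(E,S). \tag{1}
$$

Ref. [2] fixes the length of the summary exactly. Our lower bound then applies a fortiori, and Appendix C shows how to pad our summaries to the exact length.

**Assumption 3:** The lexicon is spread over $P$ effective dimensions. That is, for a fixed constant $K>1$, the operator norm of $J$ satisfies

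$$
\|J\|\le KN/P. \tag{2}
$$

Every lexicon in $\mathbb R^P$ has $\|J\|\ge N/P$, with equality for tight frames. Thus (2) says that no direction carries much more than its share of the words. Some condition of this kind is needed. Without one, we could put half the words near a vector $e$ and half near $-e$, and the nominal dimension would play no role.

We use the ratios

$$
\ell=L/N,\qquad \alpha=P/N,\qquad p=L/P=\ell/\alpha .
$$

In the units of [2], where words have squared norm about $P$, the distortion is $(\alpha\ell/2)\,d(E)$. All limits are along sequences with $L\to\infty$, and $a\ll b$ means $a/b\to0$.

The baseline is deletion. A uniformly random set $U$ of $L'\le L$ words satisfies

$$
\mathbb E\|E\mathbf 1_U\|^2\le L'+(L'/N)^2\,\mathbf 1^{\mathsf T}J\mathbf 1\le L'(1+Kp). \tag{3}
$$

Deleting words at random therefore gives $d(E)\le 1-C+o(1)$ for every lexicon, whenever $P\gg L$.

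## III. Templates for Compression

We begin with an informal count. By (2), a word is strongly correlated with only $O(1/\alpha)$ others. The expected number of words strongly correlated with $k$ words of the message is therefore $O(Np^k)$. This is comparable to $L$ when $P$ is of order

$$
P_k=L\,(N/L)^{1/k}.
$$

For $P\gg P_{k+1}$, there are too few words related to $k+1$ message words to matter. If the message words behave like an orthonormal family, each summary word should then look like a $k$-sparse vector in their span. This suggests the following problem.

A **$k$-template** is a list of vectors $w_1,\dots,w_m\in\mathbb R^n$, each with norm at most one and at most $k$ nonzero entries. Its *ratio* is $m/n$, and its *error* is $\frac1n\|\mathbf 1-\sum_i w_i\|^2$. For $0<C\le1$, define

$$
d_k(C)=\inf\Big\{\tfrac1n\big\|\mathbf 1-\textstyle\sum_{i}w_i\big\|^2:\ n\ge1,\ (w_1,\dots,w_m)\text{ a $k$-template in }\mathbb R^n,\ m\le Cn\Big\}. \tag{4}
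$$

The *critical ratio* is $C_k=\inf\{C:d_k(C)=0\}$.

**Proposition 1.** *For every $k\ge1$,*

$$
d_k(C)\ge\max\big\{1-(2\sqrt k-1)C,\ (1-\sqrt k\,C)_+^2\big\}. \tag{5}
$$

*The first expression equals $d_k(C)$ for $C\le1/k$. The second equals $d_k(C)$ at $C=r/k$ for each positive integer $r\le\sqrt k$. Moreover,*

$$
C_1=C_2=1,\qquad C_3=\frac23,\qquad \frac1{\sqrt k}\le C_k\le\frac{\lceil\sqrt k\rceil}{k}. \tag{6}
$$

The proof is in Appendix A.

### A. Special Case: Pairs and Triples

For $k=2$, two orthonormal words can be replaced by their normalized sum. This costs $(\sqrt2-1)^2\approx0.17$, whereas deleting one of them costs $1$. Mixing such replacements with copied or deleted words shows that $d_2(C)<1-C$ for every $C\in(0,1)$.

For $k=3$, the sum of three orthonormal words has length $\sqrt3<2$. It is therefore exactly the sum of two unit vectors. This is the first lossless template that saves words.

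## IV. Sharp Bounds on the Minimal Distortion

Our main result says that templates capture everything a lexicon can do.

**Theorem 2.** *Fix $k\ge1$, $K>1$, $C\in(0,1)$ and $\varepsilon>0$, and let $L\to\infty$.*

*(a) Suppose $P\gg P_{k+1}$. For every sequence of lexicons satisfying (2), in any ambient dimension,*

$$
\Pr_S\big[d(E,S)\ge d_k(C)-\varepsilon\big]\to1 .
$$

*(b) Suppose $L\ll P\ll P_k$. There are lexicons in $\mathbb R^P$ with $\|J\|=(1+o(1))N/P$ such that*

$$
\Pr_S\big[d(E,S)\le d_k(C)+\varepsilon\big]\to1
\quad\text{and}\quad
\limsup d(E)\le d_k(C)+\varepsilon .
$$

*Consequently, if $P_{k+1}\ll P\ll P_k$, then*

$$
\inf_{E\text{ satisfying (2)}}d(E)\ \longrightarrow\ d_k(C). \tag{7}
$$

The distortion can also be made exactly zero.

**Theorem 3.** *Fix $k\ge3$ and $\lceil\sqrt k\rceil/k<C<1$. Let $L\to\infty$ with $L\ll P\ll P_k$. There are lexicons in $\mathbb R^P$ with $\|J\|=(1+o(1))N/P$ such that*

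$$
\Pr_S\big[d(E,S)=0\big]\to1 .
$$

If $k=3$ or $k$ is a perfect square, and also $P\gg P_{k+1}$, the ratio in Theorem 3 is optimal. Indeed, Proposition 1 and Theorem 2(a) show that at any ratio below $\lceil\sqrt k\rceil/k$, every lexicon satisfying (2) has distortion bounded away from zero.

Theorem 2(a) is proved in Appendix B. The informal count above ignores weak correlations, and a summary chosen after seeing the message might accumulate many of them. The main step is to rule this out for all summaries at once.

Theorems 2(b) and 3 are proved in Appendix C. Almost all words in our lexicon fall into classes of about $N/P$ synonyms, one class per coordinate axis. A vanishing fraction are *phrase words*, each combining $k$ axes. Phrase words are rare in messages, but they make up almost all of each summary. For a fixed template, the summary is found in one pass through the phrase words.

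## V. Phase Diagram

Combining (7) with Proposition 1 gives the following phases.

| $k$ | Range of $P$ | Optimal distortion for $C\le 1/k$ | Critical ratio $C_k$ |
|---|---|---|---|
| $1$ | $L^{1/2}N^{1/2}\ll P\ll N$ | $1-C$ | $1$ |
| $2$ | $L^{2/3}N^{1/3}\ll P\ll L^{1/2}N^{1/2}$ | $1-(2\sqrt2-1)C$ | $1$ |
| $3$ | $L^{3/4}N^{1/4}\ll P\ll L^{2/3}N^{1/3}$ | $1-(2\sqrt3-1)C$ | $2/3$ |
| $4$ | $L^{4/5}N^{1/5}\ll P\ll L^{3/4}N^{1/4}$ | $1-3C$ | $1/2$ |
| $r^2$ | $P_{r^2+1}\ll P\ll P_{r^2}$ | $1-(2r-1)C$ | $1/r$ |

Abstractive summaries, which use words outside the message, first become useful at $P\asymp\sqrt{LN}$. They first become lossless at the smaller dimension $P\asymp L^{2/3}N^{1/3}$.

### A. Thermodynamic Limit

The theorems hold along every sequence satisfying their hypotheses. By a diagonal argument, they therefore cover the limit of [2], in which $N\to\infty$ at fixed $\ell$ and $\alpha$, when it is followed by $\ell\to0$.

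Put $\alpha=\ell^\gamma$ with $0<\gamma<1$. The transitions occur at

$$
\gamma=\tfrac12,\ \tfrac23,\ \tfrac34,\ \dots
$$

Between them, the phase is $k=\lfloor1/(1-\gamma)\rfloor$. By (6), the critical ratio is asymptotic to $\sqrt{1-\gamma}$ as $\gamma\to1$.

### B. Correlated Gaussian Embeddings

Ref. [2] formulates its model for Gaussian embeddings with a general word covariance $\Sigma$, and analyzes the uncorrelated case. Our results transfer to the centered version of that ensemble.

**Proposition 4.** *Let $\Sigma$ be a covariance matrix with unit diagonal, and let $\tilde E$ have $P'$ independent rows with law $\mathcal N(0,\Sigma/P')$. Define $d(\tilde E,S)$ by (1). If $P'\gg L\log(eN/L)$, then with probability tending to one,*

$$
d(\tilde E,S)=(1+o(1))\,d(\Sigma^{1/2},S)\quad\text{uniformly in }S.
$$

*For every $P'$, if $d(\Sigma^{1/2},S)=0$ then $d(\tilde E,S)=0$ almost surely.*

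*Proof.* This is the Johnson–Lindenstrauss argument [12]. For $\sigma=\mathbf 1_S-\mathbf 1_T$, the variable $\|\tilde E\sigma\|^2$ has the law of $(\sigma^{\mathsf T}\Sigma\sigma)\,\chi^2_{P'}/P'$. This gives the last claim. For $0<t<1$, the factor $\chi^2_{P'}/P'$ differs from one by more than $t$ with probability at most $2e^{-P't^2/8}$. A union bound over the at most $(eN/L)^{2L}$ pairs $(S,T)$ gives the first claim. ∎

Taking $\Sigma=I$ and $P'=P$, independent Gaussian embeddings have distortion $1-C+o(1)$ in every phase of the table.

Taking $\Sigma$ to be the Gram matrix from Theorem 3, correlated Gaussian embeddings compress almost every message exactly, however large the ambient dimension $P'$ is. This $\Sigma$ is block diagonal apart from a vanishing fraction of its rows and columns.

Once $P'\gg L\log(eN/L)$, the obstruction comes from the effective dimension $N/\|\Sigma\|$. For example, vanishing distortion at a fixed ratio $C<1$ is impossible if $\|\Sigma\|\ll(N/L)^{2/3}$.

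## VI. Discussion

For sparse messages, structure extends the range of useful abstraction from dimensions at most of order $L\log(N/L)$ to dimensions of order $\sqrt{LN}$. It also permits exact compression, so the positivity of the annealed bound in [2] does not extend to general lexicons. Theorem 2(a) is a bound that does, and (7) shows that it cannot be improved.

*What remains open.* Our results do not determine the optimum at a fixed message density, such as the value $\ell=0.4$ used in the figures of [2]. In a critical window $P\asymp P_k$, with $k\ge2$ and $N/L\to\infty$, they place it only between $d_k(C)$ and $d_{k-1}(C)$. The formula (4) is exact, but we have evaluated it only in the cases of Proposition 1. For instance, we do not know $C_5$.

*The role of synonyms.* Our optimal lexicons contain exact synonyms. A small perturbation makes all vectors distinct at an arbitrarily small cost in distortion, but they remain close. It would be interesting to know the phase diagram when distinct words must be separated by a fixed angle.

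**In summary**, for long, sparse, uniformly random messages, the effective dimension of a lexicon limits how many message words one summary word can represent. Within each phase, that integer determines the best achievable distortion at every compression ratio.

## References

[1] G. A. Miller, The magical number seven, plus or minus two, Psychol. Rev. **63**, 81 (1956).

[2] T. Can, Statistical mechanics of semantic compression, arXiv:2503.00612.

[3] D. Gamarnik and I. Zadik, High-dimensional regression with binary coefficients. Estimating squared error and a phase transition, arXiv:1701.04455.

[4] G. Reeves, J. Xu and I. Zadik, The all-or-nothing phenomenon in sparse linear regression, arXiv:1903.05046.

[5] D. L. Donoho and M. Elad, Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell_1$ minimization, Proc. Natl. Acad. Sci. USA **100**, 2197 (2003).

[6] R. Gribonval and M. Nielsen, Sparse representations in unions of bases, IEEE Trans. Inf. Theory **49**, 3320 (2003).

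[7] E. J. Candès and J. Romberg, Quantitative robust uncertainty principles and optimally sparse decompositions, Found. Comput. Math. **6**, 227 (2006).

[8] J. A. Tropp, The sparsity gap: uncertainty principles proportional to dimension, arXiv:1003.0415.

[9] M. Rudelson and R. Vershynin, Sampling from large matrices: an approach through geometric functional analysis, J. ACM **54** (2007), arXiv:math/0503442.

[10] J. Ziv and A. Lempel, Compression of individual sequences via variable-rate coding, IEEE Trans. Inf. Theory **24**, 530 (1978).

[11] V. Rödl, On a packing and covering problem, Eur. J. Combin. **6**, 69 (1985).

[12] W. B. Johnson and J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, Contemp. Math. **26**, 189 (1984).

[13] Y. Bilu and N. Linial, Lifts, discrepancy and nearly optimal spectral gap, Combinatorica **26**, 495 (2006).

[14] M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991).

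## Appendix A: Properties of Templates

Write $y=\sum_iw_i$. Call a template *positive* if all its entries are nonnegative and $y_j\le1$ for every $j$.

Any template can be made positive without increasing its error. In each coordinate $j$, set the negative entries to zero, and scale the others down until their sum is the original $y_j$ clipped to $[0,1]$. Norms and supports can only shrink.

### 1. Proof of Proposition 1

*The bounds (5).* Let $U$ be the union of the supports. Then $|U|\le km$, and $\sum_jy_j\le\sqrt k\,m$ by Cauchy–Schwarz. The latter inequality and Jensen's inequality give the second bound in (5).

For the first, put $t=1-1/\sqrt k$. On $U$ we use

$$
(1-y_j)^2\ge 2t(1-y_j)-t^2=1-\frac1k-2ty_j ,
$$

and off $U$ we have $(1-y_j)^2=1$. Summing,

$$
\|\mathbf 1-y\|^2\ge n-\frac{|U|}k-2t\sqrt k\,m\ge n-(2\sqrt k-1)m .
$$

*Equality cases.* For $C\le1/k$, take $\lfloor Cn\rfloor$ disjointly supported vectors, each with $k$ entries equal to $1/\sqrt k$, and let $n\to\infty$. For $C=r/k$, take $n=k$ and $r$ copies of $\mathbf 1/\sqrt k$.

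*Lossless templates.* The standard basis gives $C_k\le1$. For $k\ge3$, put $n=k$ and $m=\lceil\sqrt k\rceil$. In a plane orthogonal to $\mathbf 1$, take $m$ equally spaced points $v_i$ on the circle of radius $\sqrt{1-k/m^2}$ about the origin. Then

$$
w_i=\mathbf 1/m+v_i,\qquad i=1,\dots,m, \tag{A1}
$$

are unit vectors with sum $\mathbf 1$. Together with (5), this proves the last part of (6), and also $C_1=1$.

*The values $C_2$ and $C_3$.* It remains to show that $d_k(C)>0$ when $k\ge2$ and $C<2/k$. Put $g=1-kC/2>0$, and consider a positive template of ratio at most $C$. It has at most $2n$ nonzero entries.

Let $\theta_0=g/32$ and $\theta_{r+1}=\theta_r^3$. By the pigeonhole principle, there is $\theta=\theta_r$ with $r<\lceil8/g\rceil$ such that at most $gn/4$ entries lie in $(\theta^3,\theta]$. The entries of size at most $\theta^3$ sum to at most $2n\theta^3$. Hence at most $8n\theta\le gn/4$ coordinates receive more than $\theta^2/4$ from them.

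Assign two tokens to each entry exceeding $\sqrt{1-\theta^2}$, and one token to each other entry exceeding $\theta$. A vector with an entry of the first kind has no other entry above $\theta$. Thus every vector holds at most $k$ tokens, and at most $km/2\le(1-g)n$ coordinates hold two or more.

Outside these three exceptional sets, at least $gn/2$ coordinates remain. Each satisfies

$$
y_j\le\sqrt{1-\theta^2}+\theta^2/4\le1-\theta^2/4 .
$$

The error is at least $g\theta^4/32$, which is bounded below by a positive constant depending only on $g$. ∎

### 2. Reduction to unit vectors

Words must have norm exactly one, so the construction needs the following fact.

**Lemma 5.** *The infimum in (4) is unchanged if we require $\|w_i\|=1$ for all $i$, $n\ge k$, and $m/n<C$.*

*Proof.* Fix $d>d_k(C)$. Let $\mathcal T$ be the nonempty family of positive $k$-templates with ratio at most $C$ and error at most $d$. To a template associate the bipartite graph that joins vector $i$ to coordinate $j$ when $w_i(j)>0$. Call a vector *short* if its norm is less than one. Let $\Psi$ be the number of edges plus the number of short vectors.

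*Claim.* Suppose a connected component contains a short vector. Then we can modify that component so that $\Psi$ decreases and the template stays in $\mathcal T$, unless the component has exactly one short vector and contains a cycle.

To prove the claim, let $v_0$ be a short vector in the component. Suppose first that the component contains another short vector or a coordinate of degree one. Take a shortest path $v_0,j_1,v_1,j_2,\dots$ from $v_0$ to the set of such vertices. Its interior vectors have unit norm.

Increase $v_0(j_1)$ continuously. Decrease $v_1(j_1)$ to keep $y_{j_1}$ fixed, increase $v_1(j_2)$ to keep $\|v_1\|=1$, and continue along the path. If the path ends at a short vector, that vector becomes shorter. If it ends at a coordinate $j$ of degree one, then $y_j$ increases, and it stays at most one because it is a single entry. In either case the error does not increase. Stop when $v_0$ reaches unit norm or a decreasing entry reaches zero. No edge or short vector has been created, so $\Psi$ has decreased.

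Otherwise $v_0$ is the only short vector in the component, and all its coordinates have degree at least two. Suppose the component is a tree with $m'$ vectors and $n'$ coordinates. Counting edges gives $m'+n'-1\ge2n'$, so $m'>n'$. Replace its vectors by the $n'$ corresponding basis vectors. This decreases $\Psi$ and increases neither the ratio nor the error. The claim follows.

Now let $\psi=\inf_{\mathcal T}\Psi/n$, and fix $\delta>0$. Choose a template in $\mathcal T$ with $\Psi\le(\psi+\delta)n$, and apply the claim until it no longer applies. The result has some number $s$ of short vectors, each in its own component, and each of these components has a cycle.

We bound $s$ using a two-fold lift, as in [13]. Take two disjoint copies of the template. In each of the $s$ components choose an edge $(i,j)$ on a cycle, and let $(i',j')$ be its twin. Replace these edges by $(i,j')$ and $(i',j)$, with the same entry. Norms, sparsity and coordinate sums are unchanged. Since the chosen edge lay on a cycle, the two copies of the component are now connected, and they contain two short vectors.

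Applying the claim once in each of these $s$ components gives a member of $\mathcal T$ on $2n$ coordinates. Hence

$$
2\psi n\le2(\psi+\delta)n-s,\qquad\text{so}\qquad s\le2\delta n .
$$

Delete the $s$ short vectors from the undoubled template. At most $ks$ coordinates change, and their sums remain in $[0,1]$. We obtain a template of unit vectors with ratio at most $C$ and error at most $d+2k\delta$.

Finally, take many disjoint copies of it and add one unused coordinate. This ensures $n\ge k$ and $m/n<C$ at an arbitrarily small cost in error. ∎

## Appendix B: Lower Bound for Arbitrary Lexicons

We prove Theorem 2(a). Replacing $P$ by $P/K$, we may assume $\|J\|\le1/\alpha$. The argument does not require $P$ to be an integer. The hypothesis reads

$$
p^{k+1}/\ell=(P_{k+1}/P)^{k+1}\to0. \tag{B1}
$$

In particular $p\to0$. Since $\|J\|\ge1$, we have $\alpha\le1$, so $\ell\le p\to0$ as well.

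Fix $\eta\in(0,1)$, which will be sent to zero at the end. Split $J=A+W$, where $A$ keeps the entries with $|J_{ij}|>\eta$ and $W$ keeps the rest. Call $i$ and $j$ *neighbors* if $A_{ij}\ne0$. Every word is its own neighbor.

Since $J^2\preceq\|J\|J$, every word $i$ satisfies

$$
\sum_jJ_{ij}^2\le\frac1\alpha,\qquad
\#\{\text{neighbors of }i\}\le\frac1{\alpha\eta^2},\qquad
\sum_j|A_{ij}|\le\frac1{\alpha\eta}. \tag{B2}
$$

### 1. Strong correlations

Call $j\in S$ *good* if it has no other neighbor in $S$, and each of its neighbors has at most $k$ neighbors in $S$. Let $G$ be the set of good words.

**Lemma 6.** *With probability $1-o(1)$, we have $|G|\ge(1-\eta)L$. For every word $i$, the vector $u_i=(A_{ij})_{j\in G}$ has at most $k$ nonzero entries and satisfies $\|u_i\|^2\le1+k\eta$.*

*Proof.* Given $j\in S$, any $r$ specified other words all lie in $S$ with probability at most $\ell^r$. By (B2) and a union bound, the conditional probability that $j$ is not good is at most

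$$
\frac p{\eta^2}+\frac1{\alpha\eta^2}\Big(\frac p{\eta^2}\Big)^k
=\frac p{\eta^2}+\frac1\ell\Big(\frac p{\eta^2}\Big)^{k+1}.
$$

This tends to zero by (B1), and Markov's inequality gives the first claim.

If $u_i\ne0$, then $i$ is a neighbor of a good word, so the support $I$ of $u_i$ has at most $k$ elements. The Gram matrix of $(E_j)_{j\in I}$ has off-diagonal entries of magnitude at most $\eta$. Its norm is therefore at most $1+k\eta$, and so

$$
\|u_i\|^2=\sum_{j\in I}\langle E_j,E_i\rangle^2\le1+k\eta .\qquad ∎
$$

### 2. Weak correlations

Let $\mathcal X=\{x\in[-1,1]^N:\|x\|_1\le2L\}$.

**Lemma 7.** *With probability at least $1-\sqrt\eta-o(1)$, every $x\in\mathcal X$ satisfies*

$$
\sum_{j\in S}|(Wx)_j|\le5(k+1)\sqrt\eta\,L+2\sqrt{pL}\,\|Ex\|. \tag{B3}
$$

*Proof.* Let $\delta_1,\dots,\delta_N$ be independent Bernoulli variables of mean $2\ell$. With probability $1-o(1)$, at least $L$ of them equal one. In that case, take $S$ to be a uniform $L$-subset of $\{j:\delta_j=1\}$. Otherwise, draw $S$ independently. This gives $S$ the correct law, and in the first case

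$$
\sum_{j\in S}|(Wx)_j|\le2\ell\|Wx\|_1+\Xi,\qquad
\Xi=\sup_{x\in\mathcal X}\sum_j(\delta_j-2\ell)\,|(Wx)_j|\ \ge0 .
$$

For the first term, we have $\|Jx\|_1\le\sqrt N\|Jx\|\le\sqrt{N/\alpha}\,\|Ex\|$. Also $\|Ax\|_1\le2L/(\alpha\eta)$ by (B2). Therefore

$$
2\ell\|Wx\|_1\le2\sqrt{pL}\,\|Ex\|+4pL/\eta, \tag{B4}
$$

and the last term is $o(L)$.

To bound $\Xi$, let $\epsilon_j$ be independent uniform signs. The contraction inequality [14, Eq. (4.20)] states that, for every bounded set $V\subset\mathbb R^N$,

$$
\mathbb E\sup_{v\in V}\sum_j\epsilon_j|v_j|\le\mathbb E\sup_{v\in V}\sum_j\epsilon_jv_j .
$$

Symmetrizing, and then applying this inequality conditionally on $(\delta_j)$, gives

$$
\mathbb E\,\Xi\le2\,\mathbb E\sup_{x\in\mathcal X}\sum_j\epsilon_j\delta_j|(Wx)_j|
\le2\,\mathbb E\sup_{x\in\mathcal X}\langle x,h\rangle,\qquad
h_i=\sum_j\epsilon_j\delta_jW_{ij}.
$$

Since $|W_{ij}|\le\eta$, we have $\cosh(\lambda W_{ij})-1\le(W_{ij}/\eta)^2(\cosh(\lambda\eta)-1)$. For $\lambda>0$, it follows from (B2) that

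$$
\mathbb E\,e^{\pm\lambda h_i}
=\prod_j\big[1+2\ell(\cosh(\lambda W_{ij})-1)\big]
\le\exp\Big(\frac p{\eta^2}\,e^{\lambda\eta}\Big).
$$

Choose $\lambda=\eta^{-1}\log(\eta^2/p)$, which tends to infinity and makes the right side equal to $e$. Put $\tau=(k+1)\eta$. Using $t_+\le e^{\lambda t}/(e\lambda)$ and (B1),

$$
\mathbb E(|h_i|-\tau)_+\le\frac2\lambda e^{-\lambda\tau}
=\frac2\lambda\Big(\frac p{\eta^2}\Big)^{k+1}=o(\ell),
$$

uniformly in $i$. Every $x\in\mathcal X$ satisfies $\langle x,h\rangle\le2L\tau+\sum_i(|h_i|-\tau)_+$. Hence

$$
\mathbb E\,\Xi\le4(k+1)\eta L+o(L).
$$

By Markov's inequality, $\Xi\le4(k+1)\sqrt\eta\,L$ with probability at least $1-\sqrt\eta-o(1)$. Combining this with (B4) proves the lemma. ∎

### 3. From a summary to a template

Work on the events of Lemmas 6 and 7, with $L$ large enough that $p\le\eta$. Constants in $O(\cdot)$ below depend only on $k$.

Let $T$ be any summary, and put $\sigma=\mathbf 1_S-\mathbf 1_T\in\mathcal X$. Since $d_k(C)\le1$, we may assume $\|E\sigma\|^2\le L$. A good word has no other neighbor in $S$, so for $j\in G$,

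$$
r_j:=(A\sigma)_j=1-\sum_{i\in T}u_i(j).
$$

Let $z_j$ be $r_j$ clipped to $[-1,1]$ for $j\in G$, and let $z_j=0$ otherwise. Then $z\in\mathcal X$ and $z^{\mathsf T}Az=\|z\|^2\le L$. Applying (B3) to $z$ gives

$$
\|Ez\|^2\le\|z\|^2+5(k+1)\sqrt\eta\,L+2\sqrt{pL}\,\|Ez\|.
$$

This implies first that $\|Ez\|=O(\sqrt L)$, and then that $\|Ez\|^2\le\|z\|^2+O(\sqrt\eta)L$.

Applying (B3) to $\sigma$ gives $z^{\mathsf T}J\sigma\ge\sum_{j\in G}z_jr_j-O(\sqrt\eta)L$. Expanding $\|E\sigma-Ez\|^2\ge0$, we obtain

$$
\begin{aligned}
\|E\sigma\|^2&\ge2z^{\mathsf T}J\sigma-\|Ez\|^2\\
&\ge\sum_{j\in G}(2z_jr_j-z_j^2)-O(\sqrt\eta)L\\
&\ge\sum_{j\in G}\min(r_j^2,1)-O(\sqrt\eta)L .
\end{aligned}\tag{B5}
$$

Let $G'=\{j\in G:|r_j|\le1\}$. For $i\in T$, define $w_i\in\mathbb R^S$ to equal $u_i/\sqrt{1+k\eta}$ on $G'$ and zero elsewhere. By Lemma 6, this is a $k$-template of ratio at most $C$.

Its residual $1-\sum_iw_i(j)$ equals $r_j+O(\eta)$ on $G'$, and equals $1$ on $S\setminus G'$. Since $|S\setminus G|\le\eta L$,

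$$
L\,d_k(C)\le\sum_{j\in G}\min(r_j^2,1)+O(\eta)L .
$$

Together with (B5), this shows that $d(E,S)\ge d_k(C)-O(\sqrt\eta)$ with probability at least $1-\sqrt\eta-o(1)$. Since $\eta$ can be taken arbitrarily small, Theorem 2(a) follows. ∎

## Appendix C: Construction of Optimal Lexicons

We prove Theorems 2(b) and 3 together. The hypothesis $L\ll P\ll P_k$ gives $p\to0$, $\alpha\to0$ and $p^k/\ell\to\infty$.

Fix a $k$-template of unit vectors $w_1,\dots,w_m\in\mathbb R^n$, with $n\ge k$ and $m/n<C$, and put $y=\sum_iw_i$. For Theorem 2(b), Lemma 5 lets us take its error to be at most $d_k(C)+\varepsilon/2$. For Theorem 3, we take the template (A1). For each $i$, choose a set $I_i\subset[n]$ of exactly $k$ coordinates containing the support of $w_i$.

### 1. The lexicon

Let $Q=\lfloor P/n\rfloor$. Choose orthonormal vectors $e_{j,x}\in\mathbb R^P$ for $j\in[n]$ and $x\in[Q]$. We call $e_{j,x}$ an *axis of class $j$*.

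Since $p^{k-1}/\alpha=p^k/\ell\to\infty$, we can choose an integer $R$ with

$$
p^{1-k}\ll R\ll1/\alpha .
$$

Let $\pi_{t,j}$, for $t\in[R]$ and $j\in[n]$, be independent uniform permutations of $[Q]$. The *phrase words* are indexed by triples $(i,t,x)\in[m]\times[R]\times[Q]$, and have vectors

$$
F_{i,t,x}=\sum_{j\in I_i}w_i(j)\,e_{j,\pi_{t,j}(x)} .
$$

We say that this word has *type* $i$, and that it *uses* the $k$ axes in the sum. There are $mRQ=o(N)$ phrase words.

The remaining words are *basic*. Each equals an axis, and they are distributed among the axes as evenly as possible. Every axis thus carries $(1+o(1))/\alpha$ basic words.

All words have unit norm. For fixed $i$ and $t$, the vectors $F_{i,t,x}$ are orthonormal. Hence

$$
\frac NP\le\|J\|=\|EE^{\mathsf T}\|\le\frac{1+o(1)}\alpha+mR=(1+o(1))\frac NP .
$$

### 2. The encoder

For random quantities, $o(L)$ means that the ratio to $L$ tends to zero in probability, over both $S$ and the permutations.

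*Marking.* The expected number of phrase words in $S$ is $o(L)$. The expected number of pairs of basic words of $S$ on a common axis is $O(P\ell^2/\alpha^2)=O(pL)$. The number of basic words of $S$ in a given class is hypergeometric, with mean $(1+o(1))L/n$ and variance at most $L$.

Let $b$ be the minimum, over classes, of the number of axes occupied by basic words of $S$. The three estimates give

$$
L/n-o(L)\le b\le L/n .
$$

Mark $b$ occupied axes in each class, and mark one basic word of $S$ on each marked axis. Make these choices using $S$ alone.

*Matching.* Treat each type $i$ separately, in rounds $t=1,\dots,R$. In round $t$, accept every word $(i,t,x)$ whose $k$ axes are all marked and are not used by any previously accepted word of type $i$. Words of the same type and round use disjoint axes, so there are no conflicts.

After round $t$, every class in $I_i$ has the same number $b_t$ of marked axes not yet used by type $i$, with $b_0=b$. The permutations of round $t$ are independent of $S$ and of the earlier rounds. Therefore

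$$
\mathbb E\big[b_{t-1}-b_t\mid S,\text{ earlier rounds}\big]=Q\,(b_{t-1}/Q)^k .
$$

Summing over $t$ and using $b_{t-1}\ge b_R$ gives $L\ge RQ^{1-k}\,\mathbb E\,b_R^k$. Thus

$$
\mathbb E\big[(b_R/L)^k\big]\le p^{1-k}/R\to0,
$$

so $b_R=o(L)$ for each of the finitely many types.

*Avoiding repetitions.* Withdraw an accepted word $(i,t,x)$ if some phrase word $(i',t,x)$ belongs to $S$. This withdraws $o(L)$ words. Call the remaining accepted words *selected*. None of them lies in $S$.

*The summary.* Call a marked axis of class $j$ *complete* if, for every $i$ with $j\in I_i$, it is used by a selected word of type $i$. All but $o(L)$ marked axes are complete.

Form $T$ from $S$ by removing the marked words on complete axes and adding the selected words. Only $o(L)$ words of $S$ remain, so

$$
|T|\le mb+o(L)\le(m/n)L+o(L).
$$

This is at most $CL$ with probability tending to one.

### 3. The distortion

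The vector $E(\mathbf 1_S-\mathbf 1_T)$ is the sum of the complete axes minus the sum of the selected words. Its coordinate on a complete axis of class $j$ is $1-y_j$. On an incomplete marked axis, the coordinate has magnitude at most $m$. On every other axis it is zero. Hence

$$
\|E(\mathbf 1_S-\mathbf 1_T)\|^2\le b\,\|\mathbf 1-y\|^2+o(L)\le\frac Ln\|\mathbf 1-y\|^2+o(L).
$$

For the template chosen for Theorem 2(b), this gives $d(E,S)\le d_k(C)+\varepsilon$ with probability tending to one.

For the template (A1), we have $y=\mathbf 1$ and $I_i=[k]$ for every $i$. All types therefore accept, and withdraw, exactly the same pairs $(t,x)$. An incomplete axis is then used by no selected word, so $E(\mathbf 1_S-\mathbf 1_T)=0$ exactly.

In both cases the failure probability, averaged over the permutations, tends to zero. We fix permutations for which the failure probability over $S$ is at most this average. This proves Theorem 3 and the first claim of Theorem 2(b).

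It remains to bound the mean. The empty summary shows that $d(E,S)\le\|E\mathbf 1_S\|^2/L$. By (3), $\mathbb E\|E\mathbf 1_S\|=O(\sqrt L)$. Exchanging one word of $S$ changes $\|E\mathbf 1_S\|$ by at most $2$. Azuma's inequality, applied as the $L$ words are revealed one by one, therefore gives $\mathbb E\|E\mathbf 1_S\|^4=O(L^2)$. By Cauchy–Schwarz, the failure event contributes $o(1)$ to $d(E)$. This completes Theorem 2(b).

Finally, (7) follows from parts (a) and (b), because $d(E,S)\ge0$, part (a) holds for every sequence of lexicons, and $\varepsilon$ is arbitrary. ∎

### 4. Summaries of exact length

To obtain exactly $\lfloor CL\rfloor$ words, reserve $5L=o(N)$ words of the lexicon before assigning the basic words. Arrange them as $L$ pairs and $L$ triples of unit vectors, each group summing to zero. Place the groups in mutually orthogonal planes, which is possible since $L\ll P$. They add at most $3$ to $\|J\|$.

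A message contains $o(L)$ reserved words, and the encoder copies them, so the estimates above are unchanged. With probability tending to one, the shortfall $\lfloor CL\rfloor-|T|$ lies between $2$ and $L$. It can then be filled with pairs and at most one triple, all disjoint from $S$, without changing the meaning of the summary.
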